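# The minimax cost of a white residual correlogram in nonparametric regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Several smoothing rules try to make the residuals look uncorrelated. We determine how far any estimate can go in this direction. The design is equispaced, the errors are Gaussian with known variance, and the regression function lies in a periodic Sobolev ball of order $s>1/2$. For every function in the ball, the joint law of the first $L$ circular autocorrelations of the residuals must be within total variation distance $\delta$ of the same law for the errors. We find the order of the minimax risk over all such estimates, possibly randomized, for every $L\le n/2$ and every $\delta$ bounded away from one. For $s=2$ and fixed $\delta\in(0,1)$, Pinsker's constant is attained if and only if $L=o(n^{4/5})$, and the rate $n^{-4/5}$ is attained if and only if $L=O(n^{43/45})$. Strictly between these thresholds we give the exact constant. Whitening the whole correlogram forces the rate $n^{-3/4}$.

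AMS 2000 Subject Classifications: Primary 62G08; secondary 62C20, 62M10.

Key words and phrases: Nonparametric regression, residual autocorrelations, minimax lower bounds, Pinsker's constant, total variation.

## 1 Introduction

Consider the fixed design regression model

$$Y_i=m(x_i)+\varepsilon_i,\qquad x_i=i/n,\quad i=1,\dots,n,$$

with a smooth mean function $m$ and independent, identically distributed centred errors. An estimate $\hat m$ leaves the residuals $e_i=Y_i-\hat m(x_i)$, and it is customary to judge the fit by their correlogram.

This diagnostic has been turned into a method of estimation. Altman (1990) studied the bias of the residual autocovariances of a kernel estimate. Braun and Rousson (2000) chose the bandwidth by minimizing the statistic of Box and Pierce (1970). In image restoration, Lanza, Pragliola and Sgallari (2020) minimize the sum of all squared circular autocorrelations.

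Brunel-Piccinini and Larramendy-Valverde (2004) minimize the absolute residual autocovariance at lag one. They state that this rule is asymptotically optimal, and they expect the same with more lags. Their argument recentres the autocovariance inside the absolute value, which need not preserve the minimizer, so we do not use their theorem. We take up the question behind their programme: *up to how many lags can the residuals behave like the errors before accuracy is lost?*

We answer it over all estimates, for Gaussian errors, periodic Sobolev balls and circular autocorrelations. At a fixed tolerance there are two thresholds in the number $L$ of lags. At the first, the minimax constant increases. At the second, the rate deteriorates.

The second threshold arises as follows. With $L$ lags, the correlogram resolves windows of about $n/L$ frequencies. It reacts to a signal whose energy in one window is $\sqrt{n/L}$ times the noise variance. A Sobolev ball of order $s$ contains such signals up to frequency $(nL)^{1/(4s)}$, which for large $L$ is far beyond the frequencies worth estimating. To keep them out of the residual correlogram, an estimate must spend of the order of one degree of freedom on each window, even when $m=0$.

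The closest results that we know concern other constraints. In the linear model, Theil (1965) constructed uncorrelated residuals as close as possible to the errors. Blau and Michaeli (2018) showed that forcing a Bayesian estimate to have the law of its target at most doubles the quadratic risk, and Freirich, Michaeli and Meir (2021) found the exact trade-off. Applied to the noise, their results give residuals that are white on average over a prior. The function $\psi_0$ below is their Gaussian cost in that case. Our constraint must hold for each $m$, and its relative cost can be unbounded. We know of no earlier minimax result in terms of the number of lags.

Our lower bounds use the Gaussian priors of Pinsker (1980), the random sign priors of minimax testing (Ingster and Suslina, 2003), and a change of measure in the manner of Brown and Low (1996) and Derumigny and Schmidt-Hieber (2023). Our construction adapts ideas from irregular sampling and positive quadrature (Gröchenig, 1992; Mhaskar, Narcowich and Ward, 2001).

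Section 2 defines the constraint. Section 3 contains the assumptions, the results and the main proofs. Section 4 illustrates the case $s=2$, and Appendix A contains three technical lemmas.

## 2 The whiteness constraint

For $e\in\mathbb R^n$, with indices taken modulo $n$, put

$$\rho_k(e)=\frac{\sum_{i=1}^n e_ie_{i+k}}{\sum_{i=1}^n e_i^2},\qquad \boldsymbol\rho_L(e)=\big(\rho_1(e),\dots,\rho_L(e)\big),$$

and $\boldsymbol\rho_L(0)=0$. Lags beyond $n/2$ repeat earlier ones. Estimates may use external randomization. Given a class $\Sigma$ of regression functions, we call $\hat m$ **$(L,\delta)$-white** if

$$d_{TV}\big(\boldsymbol\rho_L(e),\boldsymbol\rho_L(\varepsilon)\big)\le\delta\quad\text{for every }m\in\Sigma, \tag{1}$$

where $d_{TV}\in[0,1]$ is the total variation distance between the laws. Equivalently, every whiteness test based on $L$ lags rejects the residuals with probability within $\delta$ of its nominal size.

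Accuracy is measured by the average squared error $d_A(\hat m,m)=n^{-1}\sum_i(\hat m(x_i)-m(x_i))^2$. We study

$$R_n(L,\delta)=\inf_{\hat m\ (L,\delta)\text{-white}}\ \sup_{m\in\Sigma}\ \mathbb E_m\,d_A(\hat m,m).$$

This quantity is nondecreasing in $L$ and nonincreasing in $\delta$. For $\delta=1$ there is no constraint. For the class defined below, $R_n(L,1)$ is equivalent to Pinsker's risk (Pinsker, 1980; Nussbaum, 1985),

$$P_n=\big(Q(2s+1)\big)^{1/(2s+1)}\left(\frac{\sigma^2s}{\pi(s+1)n}\right)^{2s/(2s+1)}.$$

Our proofs also recover this fact.

## 3 Minimax risk under the whiteness constraint

### 3.1 Notations and Assumptions

$(A_1)$: The errors are independent $\mathcal N(0,\sigma^2)$, with $\sigma>0$ known.

$(A_2)$: $\Sigma$ is the set of real functions $m(x)=\sum_{l\in\mathbb Z}c_le^{2\pi\mathrm ilx}$ with $\sum_l|2\pi l|^{2s}|c_l|^2\le Q$. The numbers $s>1/2$ and $Q>0$ are fixed and known.

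$(A_3)$: The integer $L$ may depend on $n$, and $1\le L\le n/2$.

We write

$$N=n^{1/(2s+1)},\qquad M=\frac nL,\qquad H=\min\Big\{n,\big(\sqrt{nL}/\delta\big)^{1/(2s)}\Big\},\qquad \mathcal R=\frac n{\sigma^2}R_n(L,\delta),$$

with $H=n$ if $\delta=0$. The letters $c,C$ denote positive constants that do not depend on $n$, $L$ or $m$.

**Fourier coordinates.** Frequencies $j$ belong to $\mathbb Z_n$, and $|j|$ is the distance from $j$ to $0$ on the cycle. Put $y_j=(\sigma\sqrt n)^{-1}\sum_kY_ke^{-2\pi\mathrm ijk/n}$. The same transform applied to $m$, $\varepsilon$, $\hat m$ and $e$ gives $\theta$, $\xi$, $\hat\theta$ and $r$. Thus

$$y=\theta+\xi,\qquad r=y-\hat\theta,\qquad d_A(\hat m,m)=\frac{\sigma^2}n\|r-\xi\|^2 .$$

These vectors are Hermitian: $y_{-j}=\bar y_j$. Hermitian vectors form a real Euclidean space of dimension $n$, in which $\xi$ is standard Gaussian. Products and moduli of vectors are taken componentwise, $*$ is convolution on $\mathbb Z_n$, and $\nabla x_j=x_j-x_{j-1}$.

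Let $\mathcal E=Qn/(\sigma^2(2\pi)^{2s})$. Every Hermitian $\theta$ supported on $|j|<n/2$ with $\sum|j|^{2s}|\theta_j|^2\le\mathcal E$ comes from a trigonometric polynomial in $\Sigma$. Conversely, for $m\in\Sigma$ and $0<T\le n$,

$$\sum_j\min(|j|,T)^{2s}|\theta_j|^2\le\big(1+C(T/n)^{2s}\big)\mathcal E. \tag{2}$$

Indeed $\theta_j=\sigma^{-1}\sqrt n\sum_{l\equiv j}c_l$, and (2) follows from the Cauchy–Schwarz inequality and the bound $\sum_{l\equiv j}|l|^{-2s}\le|j|^{-2s}+Cn^{-2s}$ for $j\ne0$.

Let $V_L$ be the space of real trigonometric polynomials of degree at most $L$ on $\mathbb Z_n$, and let $\Pi$ be the orthogonal projection onto it. With $\nu(r)=\|r\|^2/n$, we have $\sum_j|r_j|^2e^{2\pi\mathrm ijk/n}=n\nu(r)\rho_k(e)$. So $\boldsymbol\rho_L(e)$ is a function of $\Pi|r|^2$. Also, for $f\in V_L$ with average $\bar f$, the statistic

$$T_f(r)=\frac1{\nu(r)}\sum_j(f_j-\bar f)|r_j|^2,\qquad T_f(0)=0,$$

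is a linear function of $\boldsymbol\rho_L(e)$. We shall use the Fejér kernel

$$F_j=\left(\frac{\sin(\pi(L+1)j/n)}{(L+1)\sin(\pi j/n)}\right)^2,\qquad F_0=1 .$$

It belongs to $V_L$ and satisfies $0\le F_j\le\min\{1,M^2/(4|j|^2)\}$ and $\sum_jF_j=n/(L+1)$. Moreover $F_j\ge4/\pi^2$ for $|j|\le M/4$.

**Least favourable profiles.** For $0\le\delta\le1$ and $t\ge0$, let

$$\psi_\delta(t)=\delta\,\frac t{1+t}+2(1-\delta)\Big(1-\frac1{\sqrt{1+t}}\Big),\qquad I_\delta=2\int_1^\infty\big(\delta t^{-2}+(1-\delta)t^{-3/2}\big)^{1+1/(2s)}dt .$$

The derivative $\psi_\delta'$ decreases from $1$ to $0$. Define $\tau_\delta(x)$ by $\psi'_\delta(\tau_\delta(x))=|x|^{2s}$ for $0<|x|\le1$, with $\tau_\delta(0)=\infty$ and $\tau_\delta(x)=0$ for $|x|>1$. Fubini's theorem gives

$$\int\psi_\delta(\tau_\delta(x))\,dx=I_\delta,\qquad\int|x|^{2s}\tau_\delta(x)\,dx=\frac{I_\delta}{2s+1}. \tag{3}$$

Put $N_\delta=((2s+1)\mathcal E/I_\delta)^{1/(2s+1)}$. Then $N_\delta\asymp N$ and $N_\delta\le N_1$. Moreover $I_1=2s/(s+1)$, $I_0=8s/(2s+3)$, and

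$$\frac{\sigma^2}nN_\delta I_\delta=\kappa(\delta)P_n,\qquad\text{where }\kappa(\delta)=(I_\delta/I_1)^{2s/(2s+1)}.$$

**Bands.** Let $\eta_0\le1/4$ be a small absolute constant, fixed in the proofs. An integer $b$ is *admissible* if $\max(10,\sqrt M)\le b\le\eta_0M$. There is an absolute $M_0$ such that $\lfloor\eta_0M\rfloor$ is admissible whenever $M\ge M_0$.

Given an admissible $b$, cut $\{0,\dots,\lfloor n/2\rfloor\}$ into consecutive intervals of $b$ integers, joining the remainder to the last one. A *band* $B$ is the set of $j$ such that $|j|$ lies in one of these intervals. It consists of one arc or two mirror arcs, and $b\le|B|\le4b$. The restriction $\xi_B$ is standard Gaussian in real dimension $|B|$.

Given also a cut-off $H'\in[1,n]$, a band is *low* if it meets $\{|j|\le H'\}$, and *high* otherwise. The number $K$ of low bands is at most $H'/b+1$.

### 3.2 Main results

**Theorem 1** *Assume $(A_1$–$A_3)$ and fix $\delta^*<1$. For $n$ large enough, uniformly in $1\le L\le n/2$ and $0\le\delta\le\delta^*$,*

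$$R_n(L,\delta)\ \asymp\ n^{-2s/(2s+1)}+\frac Ln\,\min\left\{1,\ \frac1n\Big(\frac{\sqrt{nL}}{\delta}\Big)^{1/(2s)}\right\}.$$

Equivalently, $\mathcal R\asymp N+H/M$. Define

$$L_1=n^{2s/(2s+1)},\qquad L_2=n^{1-\frac2{(2s+1)(4s+1)}} .$$

For fixed $\delta\in(0,1)$, Theorem 1 reads $R_n(L,\delta)\asymp P_n\{1+(L/L_2)^{1+1/(4s)}\}$. So the usual rate is attainable exactly when $L=O(L_2)$, and the whole correlogram forces the rate $n^{-1+1/(2s)}$. For $\delta=0$ it reads $R_n(L,0)\asymp P_n+L/n$.

**Theorem 2** *Assume $(A_1$–$A_3)$ and fix $\delta\in(0,1)$.*

*i — If $L=o(L_1)$, then $R_n(L,\delta)/P_n\to1$. If $\liminf L/L_1>0$, then $\liminf R_n(L,\delta)/P_n>1$.*

*ii — If $L/L_1\to\infty$ and $L=o(L_2)$, then $R_n(L,\delta)/P_n\to\kappa(\delta)$.*

*iii — If $L=o(n^{1/(2s+1)})$, then $R_n(L,0)/P_n\to1$.*

The theorems rest on two lower bounds and one construction.

**Lemma 1** *Fix $\delta\in[0,1]$. For each $n$, let $\tau$ be an even vector with $0\le\tau_j\le C$, supported on $|j|\le CN$, and suppose that $\limsup\mathcal E^{-1}\sum|j|^{2s}\tau_j<1$. Let $u\in V_L$ be even, with $-1+c\le u_j\le0$ and $\|u\|_1\le CN$. Then, with $p_j=\tau_j/(1+\tau_j)$,*

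$$\mathcal R\ \ge\ \delta\sum_jp_j+(1-\delta)\sum_j\frac{p_j-u_j^2}{1+u_j}-o(N).$$

**Lemma 2** *Fix $\delta^*<1$. There is $c>0$ such that, for $n$ large enough, $\delta\le\delta^*$ and $H/M\ge N$, every $(L,\delta)$-white estimate satisfies $\mathbb E_0\|\hat\theta\|^2\ge cH/M$ at the function $m=0$.*

**Lemma 3** *Let $b$ be admissible and $1\le H'\le n$. Let $z$ be a Hermitian function of $y$, with $z_B\ne0$ almost surely on low bands. Put*

$$r^0_B=\sqrt{|B|}\,z_B/\|z_B\|\ \text{ on low bands},\qquad r^0_B=y_B\ \text{ on high bands}.$$

*There is an estimate which is $(L,C\sqrt{nL}\,H'^{-2s})$-white, and $(L,0)$-white if $H'=n$, such that for every $m\in\Sigma$*

$$\big(\mathbb E\|r-\xi\|^2\big)^{1/2}\le(1+Cb/M)\big(\mathbb E\|r^0-\xi\|^2\big)^{1/2}+C\sqrt K .$$

**Proof of Theorem 1:** *Lower bound.* For $A\ge1$, let

$$\tau_j^{\delta,A}=\min\{A,\tau_\delta(j/N_\delta)\}.$$

By (3) and the definition of $N_\delta$, this vector satisfies the hypotheses of Lemma 1. Apply that lemma with $\delta=1$, $u=0$ and $\tau=\tau^{1,A}$, and let $A\to\infty$ after $n\to\infty$. This gives the unconstrained bound

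$$\mathcal R\ge(1-o(1))N_1I_1 , \tag{4}$$

which holds for all $L$ and $\delta$. Together with Lemma 2, it yields $\mathcal R\ge c(N+H/M)$.

*Upper bound.* Take $H'=\min\{n,\max(N_1,C_0H)\}$, with $C_0$ a large constant.

If $M\ge M_0$, take $b=\lfloor\eta_0M\rfloor$. The estimate of Lemma 3 is $(L,\delta)$-white, and $K\le C(N+H/M)$. When $b\le N$, choose $z=y$ and use parts i and ii of Lemma 6. When $b>N$, choose $z$ as in part iii of that lemma. In both cases $\mathbb E\|r-\xi\|^2\le C(N+K)$.

If $M<M_0$, let $r$ equal an independent copy of $\xi$ on $|j|\le H'$, and $y$ elsewhere. By Lemma 5 and (2), this estimate is $(L,\delta)$-white, and $\mathbb E\|r-\xi\|^2\le C(H'+N)\le C(N+H/M)$. □

**Proof of Theorem 2:** *Part i.* If $L=o(L_1)$, then $M/N\to\infty$. Take $b=\lfloor\sqrt{MN}\rfloor$, $H'=n^{1/(2s)}$ and $z$ as in part iii of Lemma 6. For large $n$, $b$ is admissible. Moreover $b/M\to0$, $N^2/b=o(N)$ and $K=O(N^{1/(2s)})=o(N)$. The estimate of Lemma 3 is $(L,CM^{-1/2})$-white, and $\mathbb E\|r-\xi\|^2\le(1+o(1))N_1I_1$. With (4), this proves the first assertion.

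For the second, monotonicity lets us assume that $L=\lceil\ell L_1\rceil$ with $\ell>0$, so that $M\asymp N$. Apply Lemma 1 with $\tau=\tau^{1,A}$ and $u=-tF$, where $0<t\le1/2$. We have

$$\frac{p_j-u_j^2}{1+u_j}-p_j=\frac{tF_jp_j-t^2F_j^2}{1-tF_j}\ge tF_jp_j-2t^2F_j .$$

The indices $|j|\le\min(M/4,N_1/2)$ give $\sum F_jp_j\ge cN$, with $c$ independent of $A$, while $\sum F_j\le CN$. A small fixed $t$ therefore yields $\mathcal R\ge\sum p_j+c'N-o(N)$, with $c'>0$ independent of $A$. As $n\to\infty$ and then $A\to\infty$, $N_1^{-1}\sum p_j$ tends to $I_1$.

*Part ii.* Here $M=o(N)$. Take $\tau=\tau^{\delta,A}$ and

$$g_j=(1+\tau_j)^{-1/2}-1,\qquad u=F*g/\|F\|_1 .$$

Then $u$ satisfies the hypotheses of Lemma 1. The vector $g$ samples a continuous, compactly supported function at the points $j/N_\delta$. The probability $F/\|F\|_1$ gives mass $o(1)$ to $|j|>\sqrt{MN}$. Hence $\|u-g\|_1=o(N)$, and replacing $u$ by $g$ changes the bound of Lemma 1 by $o(N)$. Since $(p_j-g_j^2)/(1+g_j)=\psi_0(\tau_j)$, we obtain $\mathcal R\ge\sum\psi_\delta(\tau_j)-o(N)$. Letting $A\to\infty$ gives $\mathcal R\ge(1-o(1))N_\delta I_\delta$.

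For the upper bound, put $J=(nL)^{1/(4s)}$. The hypotheses give $J/N\to\infty$ and $J/M=o(N)$, so $M\to\infty$. Choose $A_n\to\infty$ so slowly that $A_n\le M^{1/4}$, $A_nJ\le n$ and $A_n^2J/M=o(N)$. Take $b=\lfloor M/A_n\rfloor$, $H'=A_nJ$ and $z=y$. Then $b$ is admissible for large $n$, $b=o(M)$, and $b+K=o(N)$.

The estimate of Lemma 3 is $(L,\epsilon_n)$-white with $\epsilon_n\to0$. In the notation of Lemma 6, it satisfies $\mathbb E\|r-\xi\|^2\le\Psi_0+o(N)$ uniformly over $\Sigma$. With probability $\delta-\epsilon_n$, replace it by the blockwise James–Stein estimate of that lemma. The mixture is $(L,\delta)$-white, and

$$\mathbb E\|r-\xi\|^2\le\delta\Psi_1+(1-\delta)\Psi_0+o(N)=\Psi_\delta+o(N)\le(1+o(1))N_\delta I_\delta .$$

*Part iii.* Argue as for the first assertion of part i, with $H'=n$ and $b=\lfloor n/\sqrt{LN}\rfloor$. Again $b$ is admissible for large $n$, $b/M\to0$, $b/N\to\infty$ and $K=o(N)$. □

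**Proof of Lemma 1:** The claimed bound is $O(N)$, so it suffices to consider $(L,\delta)$-white estimates with $\sup_\Sigma\mathbb E\|r-\xi\|^2=O(N)$. Draw $\theta_j=\sqrt{\tau_j}\,\zeta_j$, where $\zeta$ is an independent copy of $\xi$. By Chebyshev's inequality, the event $\Omega=\{\sum|j|^{2s}|\theta_j|^2\le\mathcal E\}$ has probability tending to one. On $\Omega$, $\theta$ comes from a function in $\Sigma$.

The vector $\tilde\theta=y-(1+u)r$ is another estimate of $\theta$. Completing the square gives the identity

$$\|r-\xi\|^2+\sum_ju_j(|r_j|^2-1)=\sum_j\frac{|\tilde\theta_j-\theta_j|^2}{1+u_j}+\sum_j\Big(\frac{u_j|\xi_j|^2}{1+u_j}-u_j\Big). \tag{5}$$

The last sum equals $-\sum u_j^2/(1+u_j)+O_P(\sqrt N)$.

Given $y$ and the external randomization, $\theta$ is Gaussian, and its centred version has the law of $(\sqrt{p_j}\zeta_j)_j$. By the inequality of Anderson (1955), a centred Gaussian law gives a symmetric convex set at least as much mass as any of its translates. So the first sum on the right of (5) is stochastically at least

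$$\sum_j\frac{p_j|\zeta_j|^2}{1+u_j}=\sum_j\frac{p_j}{1+u_j}+O_P(\sqrt N).$$

Put $S_0=\sum p_j$ and $S_1=\sum(p_j-u_j^2)/(1+u_j)$. With probability tending to one, the right side of (5) is at least $S_1-N^{3/4}$. The same argument with $u=0$ gives $\|r-\xi\|^2\ge S_0-N^{3/4}$ with probability tending to one.

It remains to control

$$\sum_ju_j(|r_j|^2-1)=\nu(r)T_u(r)+(\nu(r)-1)\sum_ju_j .$$

Since $\|r-\xi\|^2=O_P(N)$, we have $\nu(r)\to1$ in probability. Since $\|u\|_2^2=O(N)$, we have $T_u(\xi)=O_P(\sqrt N)$. By (1), the event $\Omega\cap\{|T_u(r)|\le N^{3/4}\}$ therefore has probability at least $1-\delta-o(1)$. Thus $\|r-\xi\|^2\ge S_1-o(N)$ with probability at least $1-\delta-o(1)$. It follows that

$$\sup_\Sigma\mathbb E\|r-\xi\|^2\ge\mathbb E\big[\|r-\xi\|^2\mathbf 1_\Omega\big]\ge S_0+(1-\delta)(S_1-S_0)_+-o(N).$$

This implies the lemma. □

**Proof of Lemma 2:** Suppose the lemma is false. Then, along a subsequence, there are $(L,\delta)$-white estimates with $H/M\ge N$ and $\mathbb E_0\|\hat\theta\|^2=o(H/M)$. In particular $M=o(H)$ and $L\ge H/M\to\infty$.

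Replace $\delta$ by $\max(\delta,\sqrt{nL}\,n^{-2s})$. This leaves $H$ unchanged and ensures that

$$\delta>0,\qquad\delta\sqrt M\,H^{2s}=n .$$

Since $\sqrt{nL}\,n^{-2s}\to0$, we may assume that $\delta\to\delta_\infty\in[0,1)$. Put $t=A\delta$, where the constant $A$ will be chosen below.

*i — A prior in each window.* Let $q=\lceil M/4\rceil$ and define $\alpha>0$ by $q\alpha^2=t\sqrt M$. For an integer $1\le a\le\epsilon H$, let $\pi_a$ be the prior under which $\theta_j=\theta_{-j}=\pm\alpha$ for $a\le j<a+q$, with independent uniform signs, and $\theta_j=0$ elsewhere. For large $n$,

$$\sum_j|j|^{2s}\theta_j^2\le2t\sqrt M(2\epsilon H)^{2s}=2A(2\epsilon)^{2s}n .$$

Fix $\epsilon<1/4$ so small that this is at most $\mathcal E$. All these priors are then carried by $\Sigma$. The likelihood ratio $\Lambda$ of the mixture with respect to $\mathbb P_0$ satisfies

$$\mathbb E_0\Lambda^2=\cosh(2\alpha^2)^q\le e^{2q\alpha^4}\le e^{8t^2}. \tag{6}$$

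*ii — A window where the estimate is negligible.* Put $f_j=F_{j-a}$ and $g_j=f_j-1/(L+1)$. Then $|g_j|\le1$, and the sum of $|g_j|$ is at most $2M$, whether it is taken over $j$ or over $a$. Averaging over $a\le\epsilon H$, we find an $a$ for which

$$Z=\sum_j|g_j||\hat\theta_j|^2\quad\text{satisfies}\quad\mathbb E_0Z=o(1).$$

Fix this $a$, write $\pi=\pi_a$, and define

$$U=M^{-1/2}\sum_jg_j|y_j|^2,\qquad U'=M^{-1/2}T_f(r).$$

Under $\mathbb P_0$, $U$ is a centred Gaussian quadratic form with variance at most $4$. Its fourth moment is therefore bounded by an absolute constant. Furthermore,

$$\Big|\sum_jg_j(|y_j|^2-|r_j|^2)\Big|\le2\Big(Z\sum_j|g_j||y_j|^2\Big)^{1/2}+Z=o_{P}(\sqrt M),$$

and $\nu(r)\to1$ because $\mathbb E_0\|\hat\theta\|^2=o(n)$. Hence

$$U'-U\to0\quad\text{in }\mathbb P_0\text{-probability}. \tag{7}$$

Under the prior, for large $n$,

$$\mathbb E_\pi U\ge t\Big(\frac4{\pi^2}-\frac2{L+1}\Big)\ge\frac t3,\qquad\operatorname{Var}_\pi U\le4+8t. \tag{8}$$

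*iii — The case $\delta_\infty>0$.* Here $t\to t_\infty=A\delta_\infty$. By (6), the convergence (7) also holds under $\mathbb P_\pi$. For large $A$, Chebyshev's inequality and (8) give

$$\liminf\mathbb P_\pi(U'>t/6)\ge1-C/t_\infty,\qquad\limsup\mathbb P\big(M^{-1/2}T_f(\xi)>t/6\big)\le C/t_\infty^2 .$$

Since $\delta_\infty<1$, this contradicts (1) when $A$ is large enough.

*iv — The case $\delta_\infty=0$.* Now $t\to0$, and (6) gives $\|\Lambda-1\|\le3t$ for large $n$, the norm being that of $L^2(\mathbb P_0)$. Let $[x]$ denote $x$ truncated to $[-\gamma,\gamma]$. By the fourth moment bound, there is an absolute $\gamma$ with $\|U-[U]\|\le1/20$. By (7), $\|[U]-[U']\|\to0$.

Condition (1) holds at $m=0$ and on the support of $\pi$, so $|\mathbb E_\pi[U']-\mathbb E_0[U']|\le4\gamma\delta$. Consequently,

$$\frac t3\le\mathbb E_0\big((\Lambda-1)U\big)\le4\gamma\delta+3t\Big(\frac1{20}+o(1)\Big).$$

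With $A=30\gamma$, this reads $10\le8.5+o(1)$, which is a contradiction. □

**Proof of Lemma 3:** Let $\xi'$ be an independent copy of $\xi$. Let $x$ equal $\xi'$ on low bands and $y$ on high bands. We shall construct $r$ so that

$$\Pi|r|^2=\Pi|x|^2 . \tag{9}$$

The vector $x$ has the law of $\vartheta+\xi$, where $\vartheta$ is the restriction of $\theta$ to the high bands. By (2), $\|\vartheta\|^2\le CnH'^{-2s}$, and $\vartheta=0$ if $H'=n$. So the whiteness assertions follow from (9) and Lemma 5.

*i — Matching the energy of each band.* Put $t_B=\|x_B\|^2/|B|$, and let $w$ be the weight (11) associated with the numbers $t_B$. Call a low band *good* if $t_B\le2$ and $w\ge1/2$ on $B$. Call it *bad* otherwise. We claim that

$$\mathbb P(B\text{ is bad})\le Ce^{-cb}. \tag{10}$$

For a low band, $\mathbb P(t_B>2)\le e^{-cb}$. If $w<1/2$ somewhere on $B$, then some band $B'$ has $t_{B'}<1/(2h)$, where $h=1+\operatorname{dist}(B,B')/M$. The variable $|B'|t_{B'}$ is stochastically at least $\chi^2_{|B'|}$. Chernoff's bound therefore gives $\mathbb P(t_{B'}\le v)\le(ve^{1-v})^{b/2}$ for $v\le1$.

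The function $\sqrt v\,e^{1-v}$ increases on $(0,1/2]$, so $ve^{1-v}\le0.83\,h^{-1/2}$ at $v=1/(2h)$. The probability for $B'$ is thus at most $0.83^{b/2}h^{-2}$. Finally $\sum_{B'}h^{-2}\le CM/b\le Cb$, which proves (10).

Define $r^1_B=\sqrt{t_B}\,r^0_B$ on good bands, and $r^1_B=x_B$ on all other bands. For a low band, $|B|\,\mathbb E(\sqrt{t_B}-1)^2\le|B|\operatorname{Var}t_B=2$. By (10) and the Cauchy–Schwarz inequality, the event that $B$ is bad contributes $O(1)$ to $\mathbb E\|r^1_B-r^0_B\|^2$. Hence

$$\mathbb E\|r^1-r^0\|^2\le CK .$$

*ii — Matching the correlogram.* The vector $\mu=|r^1|^2$ has band averages $t_B$. The difference $d=\mu-|x|^2$ is even, has zero sum on every arc of every band, and vanishes outside the good bands. Let $D_j$ be the sum of $d$ from the start of the arc containing $j$ up to $j$. Then $d=\nabla D$, $|D_j|\le8b$, and $D$ is supported where $w\ge1/2$. By (12),

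$$\|W*d\|_{p,w}=\|\nabla W*D\|_{p,w}\le CM^{-1}\|D\|_p,\qquad p=2,\infty .$$

Lemma 4 now provides an even real $u$ with

$$\Pi(\mu u)=\Pi d,\qquad\|u\|_\infty\le Cb/M,\qquad\sum_j\mu_ju_j^2\le CM^{-2}\|D\|_2^2 .$$

We take $\eta_0$ small enough that $\|u\|_\infty\le1$, and set $r=r^1\sqrt{1-u}$. Then (9) holds, and $\|r-r^1\|^2\le\sum\mu_ju_j^2$.

*iii — The cost of the correction.* On a good band $B$, we have $D_j=\|r^1_\Gamma\|^2-\|\xi'_\Gamma\|^2$ for a nonrandom arc $\Gamma\subset B$. Both norms are at most $\sqrt{8b}$. Therefore

$$|D_j|\le C\sqrt b\,\Big(\|r^1_B-\xi_B\|+\big|\,\|\xi_\Gamma\|-\|\xi'_\Gamma\|\,\big|\Big).$$

Since $\mathbb E(\|\xi_\Gamma\|-\sqrt{|\Gamma|})^2\le\operatorname{Var}(\|\xi_\Gamma\|^2)/|\Gamma|\le2$, summing over $j$ gives $\mathbb E\|D\|_2^2\le Cb^2(\mathbb E\|r^1-\xi\|^2+K)$. Thus

$$\mathbb E\|r-r^1\|^2\le C(b/M)^2\big(\mathbb E\|r^1-\xi\|^2+K\big).$$

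The triangle inequality completes the proof. □

## 4 Illustration for twice differentiable curves

The usual kernel rate $n^{-4/5}$ corresponds to $s=2$. Table 1 collects the consequences of Theorems 1 and 2 in this case. The constant $\kappa(\delta)$ decreases from $(12/7)^{4/5}\approx1.54$ at $\delta=0$ to $1$ at $\delta=1$.

| Tolerance | Number of lags | $R_n(L,\delta)/P_n$ |
|---|---|---|
| fixed $\delta\in(0,1)$ | $L\ll n^{4/5}$ | tends to $1$ |
| | $L\asymp n^{4/5}$ | bounded, with lower limit $>1$ |
| | $n^{4/5}\ll L\ll n^{43/45}$ | tends to $\kappa(\delta)$ |
| | $L\gtrsim n^{43/45}$ | of order $(L/n^{43/45})^{9/8}$ |
| | $L\asymp n$ | of order $n^{1/20}$ |
| $\delta=0$ | $L\ll n^{1/5}$ | tends to $1$ |
| | $L\gtrsim n^{1/5}$ | of order $L/n^{1/5}$ |

Table 1: *The cost of a white residual correlogram for $s=2$.*

The lower bounds apply to every kernel estimate, however its bandwidth is chosen. In particular, beyond $n^{43/45}$ lags, the residuals of any rate-optimal estimate can be told apart from the errors with total variation tending to one, for suitable $m\in\Sigma$.

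Condition (1) involves all tests based on $L$ lags. The lower bounds therefore do not say that making one particular statistic small is costly. We have not determined the exact constant for $L\asymp L_1$ or $L\gtrsim L_2$. The estimates attaining the upper bounds are randomized and use $s$, $Q$ and $\sigma$.

## 5 Appendix A: Technical Lemmas

Let $b$ be admissible, so that $M\ge40$. Given positive numbers $t_B$ indexed by the bands, define

$$w_j=\min\Big\{1,\ \min_Bt_B\big(1+\operatorname{dist}(j,B)/M\big)\Big\},\qquad\|x\|_{p,w}=\|x/w\|_p . \tag{11}$$

The weight $w$ is even, $w_j\le t_B$ for $j\in B$, and $w_i\le w_j(1+|i-j|/M)$ for all $i,j$.

Fix a smooth even function $\varphi$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Put $W_j=n^{-1}\sum_{k\in\mathbb Z}\varphi(k/L)e^{2\pi\mathrm ijk/n}$, and define $W'$ in the same way with $2L$ in place of $L$. For real $x$, we have $W*x\in V_{2L}$ and $\Pi(W*x)=\Pi x$. Also $W'*v=v$ for $v\in V_{2L}$.

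Poisson's summation formula gives

$$|W_j|+M|\nabla W_j|\le CM^{-1}(1+|j|/M)^{-3}.$$

With $\Phi_j=M^{-1}(1+|j|/M)^{-2}$, it follows that

$$\frac{|W*x|+M|\nabla W*x|}w\le C\,\Phi*\frac{|x|}w,\qquad\|W*x\|_{p,w}+M\|\nabla W*x\|_{p,w}\le C\|x\|_{p,w}. \tag{12}$$

The same bounds hold for $W'$. The constants are absolute.

**Lemma 4** *Let $\mu\ge0$ be even, with positive band averages $t_B$, and let $w$ be given by (11). For every even real $d$ there is an even real $u$, depending measurably on $(\mu,d)$, such that*

$$\Pi(\mu u)=\Pi d,\qquad\|u\|_\infty\le2\|W*d\|_{\infty,w},\qquad\sum_j\mu_ju_j^2\le C\|W*d\|_{2,w}^2 .$$

**Proof:** Put $\omega_j=\mu_j/t_B$ for $j\in B$. The vector $\omega-1$ has zero sum on every arc of every band. Hence $\omega-1=\nabla X$ with $\|X\|_\infty\le4b$. For $v\in V_{2L}$, summation by parts gives

$$W*((\omega-1)v)=\nabla W*(Xv)-W*(X_{\cdot-1}\nabla v),\qquad\nabla v=\nabla W'*v .$$

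By (12), the map $v\mapsto W*((\omega-1)v)$ on $V_{2L}$ has norm at most $Cb/M$ for $\|\cdot\|_{2,w}$ and for $\|\cdot\|_{\infty,w}$. This is at most $1/2$ when $\eta_0$ is small. The map preserves evenness. So a Neumann series gives an even $v\in V_{2L}$ with

$$v+W*((\omega-1)v)=W*d,\qquad\|v\|_{p,w}\le2\|W*d\|_{p,w}\quad(p=2,\infty).$$

Applying $\Pi$ gives $\Pi(\omega v)=\Pi d$. Set $u_j=v_j/t_B$ for $j\in B$. Then $\mu u=\omega v$ and $|u|\le|v|/w$, which proves the first two assertions.

Since $1/t_B\le w_j^{-2}$ for $j\in B$,

$$\sum_j\mu_ju_j^2\le\sum_B|B|\max_{i\in B}(v_i/w_i)^2 .$$

By $v=W'*v$ and (12), $|v_i|/w_i\le C(\Phi*|v/w|)_i$. The vector $\Phi*|v/w|$ is even, and it varies by a factor at most $4$ on any arc of length at most $M$. The last sum is therefore at most $C\|\Phi*|v/w|\|_2^2\le C\|v\|_{2,w}^2$. □

**Lemma 5** *For every Hermitian $\vartheta$ and every $1\le L\le n/2$,*

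$$d_{TV}\big(\Pi|\vartheta+\xi|^2,\ \Pi|\xi|^2\big)\le C\,\|\vartheta\|^2/\sqrt M .$$

**Proof:** A noncentral $\chi^2_k(\lambda)$ variable is the sum of a central $\chi^2_k$ variable and an independent $\chi^2_{2P}$ variable, where $P$ is Poisson with mean $\lambda/2$. Apply this to each set $\{j,-j\}$. Then $|\vartheta+\xi|^2$ has the law of $|\xi|^2+S$, where $S\ge0$ is even and independent of $\xi$, with

$$\mathbb E\|S\|_1=\|\vartheta\|^2,\qquad\mathbb P(S\ne0)\le\|\vartheta\|^2/2 .$$

This settles the case $M<M_0$. Otherwise take $b=\lfloor\eta_0M\rfloor$.

For $0<j<n/2$, write the standard exponential variable $|\xi_j|^2$ as $\beta_jG_j$, with independent $\beta_j\sim\mathrm{Beta}(1,2)$ and $G_j\sim\mathrm{Gamma}(3)$. Put $\mu_{\pm j}=\beta_j^2$, and $\mu_j=0$ when $j=-j$. Lemma 4 with $d=S$ gives $u$, a function of $(\beta,S)$, such that $\Pi S=\Pi(\mu u)$.

Conditionally on $(\beta,S)$, adding $\mu u$ to $|\xi|^2$ amounts to shifting each $G_j$ by $\beta_ju_j$. The square root of the Gamma(3) density is absolutely continuous on $\mathbb R$, with square integrable derivative. A shift by $h$ therefore has squared Hellinger distance at most $Ch^2$. By subadditivity over independent coordinates, the conditional total variation distance is at most

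$$C\Big(\sum_j\mu_ju_j^2\Big)^{1/2}\le C\|W*S\|_{2,w}.$$

Each band contains $k\ge8$ independent variables $\beta_j$, and $t_B$ is at least half the average of their squares. The arithmetic–geometric mean inequality and Jensen's inequality give

$$\mathbb E\,t_B^{-2}\le4\big(\mathbb E\beta_1^{-4/k}\big)^k\le4\big(\mathbb E\beta_1^{-1/2}\big)^8<\infty .$$

Hence

$$\mathbb E\,w_j^{-2}\le1+C\sum_B(1+\operatorname{dist}(j,B)/M)^{-2}\le CM/b\le C .$$

Since $w$ is independent of $S$, we conclude that

$$\mathbb E\|W*S\|_{2,w}\le C\,\mathbb E\|W*S\|_2\le C\|W\|_2\,\mathbb E\|S\|_1\le C\|\vartheta\|^2/\sqrt M .\qquad□$$

The last lemma consists of standard blockwise risk calculations; compare Tsybakov (2009, Chapter 3).

**Lemma 6** *Let $b$ be admissible, let $N_1\le H'\le n$, and put*

$$\Psi_\delta=\sum_{B\text{ low}}|B|\,\psi_\delta\big(\|\theta_B\|^2/|B|\big)+\sum_{B\text{ high}}\|\theta_B\|^2 .$$

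*The following bounds hold uniformly over $\Sigma$, with $r^0$ as in Lemma 3.*

*i — For fixed $\delta\in[0,1]$, $\Psi_\delta\le(1+o(1))N_\delta I_\delta+Cb$.*

*ii — If $z=y$, then $\mathbb E\|r^0-\xi\|^2\le\Psi_0+2K$. The blockwise James–Stein estimate, equal to $(1-(|B|-2)/\|y_B\|^2)y_B$ on low bands and to $0$ on high bands, satisfies $\mathbb E\|\hat\theta-\theta\|^2\le\Psi_1+4K$.*

*iii — If $z_j=h_jy_j$ with $h_j=\min(1,|j/N_1|^s)$, then*

$$\big(\mathbb E\|r^0-\xi\|^2\big)^{1/2}\le(1+o(1))(N_1I_1)^{1/2}+C(N^2/b+K)^{1/2}.$$

**Proof:** *Proof of i.* Let $\psi^*(\lambda)=\sup_{t\ge0}(\psi_\delta(t)-\lambda t)$. This function is nonincreasing, at most $2$, and zero for $\lambda\ge1$. By (3), $\int\psi^*(|x|^{2s})dx=2sI_\delta/(2s+1)$. With $\lambda_B=\min_{j\in B}\min(1,|j/N_\delta|^{2s})$,

$$\Psi_\delta\le\sum_B|B|\psi^*(\lambda_B)+\sum_j\min(1,|j/N_\delta|^{2s})|\theta_j|^2 .$$

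By monotonicity, the first sum is at most $2sN_\delta I_\delta/(2s+1)+Cb$. By (2), the second is at most $(1+o(1))N_\delta I_\delta/(2s+1)$.

*Proof of ii.* Let $B$ be low, $k=|B|$ and $t=\|\theta_B\|^2/k$. Gaussian integration by parts (Stein, 1981) and Jensen's inequality give

$$\mathbb E\|r^0_B-\xi_B\|^2=2k-2\sqrt k\,(k-1)\,\mathbb E\|y_B\|^{-1}\le2k-\frac{2(k-1)}{\sqrt{1+t}}\le k\psi_0(t)+2 .$$

Likewise, the James–Stein risk on $B$ is $k-(k-2)^2\,\mathbb E\|y_B\|^{-2}\le k\psi_1(t)+4$. On a high band, both errors equal $\|\theta_B\|^2$.

*Proof of iii.* By a Riemann sum and (2),

$$\mathbb E\|z-\xi\|^2=\sum_j(1-h_j)^2+\sum_jh_j^2|\theta_j|^2\le(1+o(1))\Big(\frac{2s}{2s+1}+\frac1{2s+1}\Big)N_1I_1 .$$

On high bands, $r^0=z$. On a low band,

$$\|r^0_B-z_B\|^2=\big(\|z_B\|-\sqrt{|B|}\big)^2\le\big(\|z_B\|^2-|B|\big)^2/|B| .$$

Moreover $\sum_B\big|\mathbb E\|z_B\|^2-|B|\big|\le CN$ and $\operatorname{Var}\|z_B\|^2\le2|B|+4\sum_{j\in B}h_j^2|\theta_j|^2$. Summing over the low bands gives $\mathbb E\|r^0-z\|^2\le C(N^2/b+K)$, and the triangle inequality ends the proof. □
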